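\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\cc}{\mathrm{C}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\qfbapa}{\textsf{QFBAPA}}
\newcommand{\sat}{\mathit{Sat}(\mathcal{A})}
\newcommand{\thd}{\mathit{Th}_{\exists^*}(\D)}

\begin{document}

\title{A Short Proof of the Complexity Bounds for Satisfiability of Symbolic Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raya decomposed the satisfiability problem of symbolic finite automata, with or without linear constraints on cardinalities, into a question about letters and a question about positions. We give a short, self-contained proof of this decomposition, with some side conditions corrected, and of the resulting complexity bounds. The problem is in NP if satisfiability of the predicates is in NP. It also belongs to every class that contains the existential theory of the letters and is closed under non-deterministic polynomial-time reductions. The proof cuts a run into loops and applies one counting argument to the lexicographically least solution of a linear system. It needs neither a succinct formula for Parikh images nor a decision procedure for arithmetic.
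\end{abstract}

\section{Introduction}
\label{section:intro}

A symbolic finite automaton (SFA) reads letters from a possibly infinite domain, and each of its transitions tests a predicate of the current letter \cite{rex,dv}. Deciding whether such an automaton accepts some word amounts to reachability along transitions with satisfiable guards. The question becomes harder when the word must also satisfy linear constraints on how many of its letters satisfy given predicates. A shortest witness may then be exponentially long, and $k$ predicates may distinguish $2^k$ kinds of letters.

Raya \cite{raya} treated both problems by a decomposition in the style of Feferman and Vaught \cite{fv}. He concluded that they cost only non-deterministic polynomial time beyond the existential theory of the letters. Hague, Je\.z and Lin \cite{hjl} obtained NP and PSPACE bounds of this kind for the richer model of parametric symbolic grammars. Both proofs combine three separate theorems: the description of Parikh images by small existential Presburger formulae \cite{ssmh,vss}, the existence of sparse solutions of integer systems \cite{es}, and membership in NP of existential Presburger arithmetic, which rests on the existence of small solutions \cite{papadimitriou}. In \cite{raya}, the last two enter through the quantifier-free theory of Boolean algebra with Presburger arithmetic ($\qfbapa$) \cite{kr}, and a further partitioning argument deals with overlapping guards.

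The \textbf{main contribution} of this paper is a proof that assumes none of these theorems. We introduce one unknown for each short loop that can be inserted into a fixed short run. Every value of these unknowns describes a run, so no constraints are needed for flow, connectivity or overlapping guards. There are exponentially many unknowns, but only linearly many equations. A single counting argument then shows that the lexicographically least solution is both sparse and small. The outcome is a compressed run of polynomial size (Theorem~\ref{thm:witness}), on which the cardinality constraint is simply evaluated. Corollary~\ref{cor:complexity} gives the bounds of \cite[Corollaries~1 and~2]{raya}, with the closure assumption on the complexity class made explicit. Theorem~\ref{thm:fv} gives the decompositions of \cite[Theorems~1 and~3]{raya}, with corrections explained after its statement.

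The individual ideas are classical. The decomposition into loops is essentially that of To \cite[Lemma~4.2]{to}, and belongs with the pumping proofs of Parikh's theorem \cite{goldstine}. Counting subsets of the support of an extremal solution is the method of Eisenbrand and Shmonin \cite{es}; see also \cite{bjk}. Counting integer points near the segment from the origin to a solution is the idea behind Pottier's bound \cite{pottier}. The simplification comes from making both counts on the same solution, and from making them directly on loops. We do not optimise the polynomials: the bound of \cite{hjl} on the number of different letters in a witness is better than ours.

\textbf{Organisation of the paper.} Section~\ref{section:symbolic} fixes the model. Sections~\ref{section:loops} and~\ref{section:linear} prove the lemmas on loops and on linear equations. Section~\ref{section:decision} combines them into the decision procedure, which completes the proof of the complexity bounds. Section~\ref{section:feferman} derives the Feferman-Vaught decomposition, and Section~\ref{section:conclusion} sums up.

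\section{Symbolic Finite Automata with Cardinalities}
\label{section:symbolic}

We fix an effective Boolean algebra $\mathcal{A}$ \cite{dv}. It consists of a domain $\D$ and a family of unary predicates on $\D$, closed under the Boolean connectives, whose satisfiability is decidable. We write $\thd$ for the existential first-order theory of $\D$ with these predicates. We write $\sat$ for its one-variable part, which asks whether a Boolean combination of predicates holds of some letter. Throughout, $0\in\N$ and $[s]=\{1,\ldots,s\}$.

An instance comes with a list of predicates $\phi_1,\ldots,\phi_k$. Guards are propositional formulae over $S_1,\ldots,S_k$, where $S_i$ stands for $\phi_i$. This is no restriction, since the guards themselves may be put on the list.

\begin{definition}
A symbolic finite automaton $M=(\mathcal{A},Q,q_0,Q_f,\Delta)$ has a finite set of states $Q$, an initial state $q_0$, final states $Q_f\subseteq Q$ and a finite set $\Delta$ of transitions $(q,L,q')$, where $L$ is a guard. A word $d_1\cdots d_\ell$ belongs to $\lang(M)$ if some sequence of $\ell$ consecutive transitions leads from $q_0$ to $Q_f$ and each $d_j$ satisfies the $j$-th guard.
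\end{definition}

A $\qfbapa$ formula is a Boolean combination of atoms
\[
B_1=B_2,\qquad B_1\subseteq B_2,\qquad T_1=T_2,\qquad T_1\le T_2,\qquad K \text{ dvd } T .
\]
Set expressions $B$ are Boolean combinations of set variables, $\emptyset$ and the finite universe $\U$. Terms $T$ are built from integer constants $K$, integer variables and cardinalities $|B|$ by addition and multiplication by constants. The last atom expresses divisibility.

\begin{definition}
Let $F$ be a $\qfbapa$ formula with set variables $S_1,\ldots,S_k$. The language $\lang(M,F)$ consists of the words $d_1\cdots d_\ell\in\lang(M)$ for which $F$ holds, for some values of its integer variables, under the interpretation
\[
\U=[\ell],\qquad S_i=\{j\in[\ell]\mid \phi_i(d_j)\}.
\]
The satisfiability problem asks whether $\lang(M,F)\neq\emptyset$.
\end{definition}

Automata without cardinalities are the case where $F$ is $0=0$. We let $n$ be the length of the whole instance, with constants in binary, so $k,|Q|,|\Delta|\le n$.

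We simplify the atoms of $F$ as follows. Read $0\text{ dvd }T$ as $T=0$, split each equality into two inclusions or inequalities, and read $B_1\subseteq B_2$ as $|B_1\cap B_2^c|\le0$. Write each integer variable as a difference of two variables over $\N$, and call the tuple of new variables $z$. There are now $O(n)$ atoms, each of the form
\begin{equation}\label{eq:atoms}
T\ge 0\qquad\text{or}\qquad K\text{ dvd }T\quad(K\ge1),
\end{equation}
where $T$ is an affine function of $O(n)$ cardinalities and variables. All coefficients, and all $K$, are integers of absolute value $2^{O(n)}$.

\section{Loop Decomposition for SFAs}
\label{section:loops}

For $\beta\in\{0,1\}^k$, let $\phi^\beta(d)$ say that $\phi_1(d),\ldots,\phi_k(d)$ have the truth values listed in $\beta$. We call $\beta$ \emph{realisable} if $\exists d.\,\phi^\beta(d)$ is true.

\begin{definition}
A \emph{step} is a transition labelled with a realisable bit-string that satisfies its guard. A \emph{path} is a sequence of steps, each starting in the state where the previous one ends. A \emph{run} is a path from $q_0$ to $Q_f$; it may be empty if $q_0\in Q_f$. A \emph{loop} at $q$ is a non-empty path from $q$ to $q$ with at most $|Q|$ steps.
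\end{definition}

A run $w$ interprets $\U$ as its set of positions, and $S_i$ as the set of positions whose label has $i$-th bit $1$. We write $F(w,z)$ if $F$ holds under this interpretation with the values $z$. For a path $w$, let $|w|_B$ be the number of steps whose label satisfies $B$, read as a propositional formula. When $w$ is a run, this is the value of $|B|$.

\begin{lemma}\label{lem:runs}
$\lang(M,F)\ne\emptyset$ if and only if $F(w,z)$ holds for some run $w$ and some $z$.
\end{lemma}
\begin{proof}
Given a word and a sequence of transitions accepting it, label each transition with the truth values of $\phi_1,\ldots,\phi_k$ at its letter. Given a run, replace each label $\beta$ by a letter satisfying $\phi^\beta$. Neither operation changes $\U,S_1,\ldots,S_k$.
\end{proof}

\begin{lemma}[cf.\ \cite{to}]\label{lem:loops}
For every run $w$ there are a run $u$ with fewer than $|Q|^2$ steps and loops $v_1,\ldots,v_t$, not necessarily distinct, at states visited by $u$, such that $|w|_B=|u|_B+\sum_i|v_i|_B$ for every $B$.
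\end{lemma}
\begin{proof}
Suppose that $w$ has at least $|Q|^2$ steps. For each visited state other than $q_0$, mark one step that enters it. Cut the first $|Q|^2$ steps into $|Q|$ blocks of $|Q|$ consecutive steps. There are fewer than $|Q|$ marks, so some block has none. Two of the $|Q|+1$ states along this block coincide, so it contains a loop. Deleting the loop leaves a shorter run which keeps all marked steps, and therefore visits the same states. Repeat until fewer than $|Q|^2$ steps remain.
\end{proof}

\section{Linear Equations over the Natural Numbers}
\label{section:linear}

The next lemma is all the arithmetic we need. Its bounds on the number of non-zero entries and on their bit length are logarithmic in the number of unknowns.

\begin{lemma}[cf.\ \cite{es,pottier}]\label{lem:linear}
Let the entries of $A\in\Z^{r\times c}$ and $b\in\Z^r$ have absolute value at most $H\in\N$, and put $R=(2(c+1)H+1)^r$. If $Ax=b$ has a solution in $\N^c$, then it has one with at most $\log_2R$ non-zero entries, all smaller than $R$.
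\end{lemma}
\begin{proof}
Let $x$ be the lexicographically least solution in $\N^c$. With $\le$ read coordinatewise, put
\[
Y=\{y\in\N^c\mid y\le x,\ \|Ay\|_\infty\le(c+1)H\}.
\]
If distinct $y,y'\in Y$ had $Ay=Ay'$, then $x+(y-y')$ and $x-(y-y')$ would both be solutions in $\N^c$, and one of them would precede $x$. So $A$ is injective on $Y$, which gives $|Y|\le R$.

If $x$ has $s$ non-zero entries, there are $2^s$ vectors $y\in\{0,1\}^c$ with $y\le x$. Each has $\|Ay\|_\infty\le cH$ and so lies in $Y$. Hence $2^s\le R$.

If $x_i>0$, consider the vectors $y_t=\lfloor (t/x_i)\,x\rfloor$ for $t=0,\ldots,x_i$, rounded coordinatewise. They satisfy $0\le y_t\le x$, and they are distinct because the $i$-th entry of $y_t$ is $t$. Moreover $Ay_t=(t/x_i)\,b-Af$ for some $f\in[0,1)^c$, so $\|Ay_t\|_\infty\le H+cH$. They all lie in $Y$, and hence $x_i+1\le R$.
\end{proof}

\section{Decision Procedure for SFAs with Cardinalities}
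\label{section:decision}

\begin{theorem}\label{thm:witness}
There is a polynomial $p(n)=O(n^3)$, independent of $\mathcal{A}$, with the following property. The language $\lang(M,F)$ is non-empty if and only if $F(w,z)$ holds for some $z$ and some run
\begin{equation}\label{eq:witness}
w=u_0\,v_1^{x_1}\,u_1\cdots v_s^{x_s}\,u_s ,
\end{equation}
where $u_0\cdots u_s$ is a run with fewer than $|Q|^2$ steps, the $v_i$ are loops, $s\le p(n)$, and all the numbers $x_i$ and $z_j$ are smaller than $2^{p(n)}$.
\end{theorem}

The expression (\ref{eq:witness}) has polynomial size, even when the run that it denotes does not.

\begin{example}
Let $M$ be the two-state automaton that accepts all integer sequences of even length, and let $\phi_1$ hold of the odd integers. For an even constant $K>0$, let $F$ be $|S_1|=K\land|S_1^c|=2K$. Every word of $\lang(M,F)$ has length $3K$. Showing only the labels, one suitable run is $(11)^{K/2}(00)^{K}$, which takes $O(\log K)$ bits to write.
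\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
$\Rightarrow)$ By Lemma~\ref{lem:runs}, $F(w^\circ,z^\circ)$ holds for some run $w^\circ$ and some $z^\circ$. Let $u$ be the short run that Lemma~\ref{lem:loops} gives for $w^\circ$, and let $V$ be the set of all loops at states visited by $u$. For $x\in\N^V$, form $u[x]$ by inserting $v^{x_v}$, for each $v\in V$, at the first visit of $u$ to the starting state of $v$. Loops at the same state are inserted in any fixed order. For every $x$, the path $u[x]$ is a run and
\begin{equation}\label{eq:counts}
\bigl|u[x]\bigr|_B=|u|_B+\sum_{v\in V}x_v\,|v|_B .
\end{equation}
So the value of a term $T$ at $(u[x],z)$ is an affine function $T(x,z)$. By Lemma~\ref{lem:loops}, some $u[x^\circ]$ has the same cardinalities as $w^\circ$, and thus $F(u[x^\circ],z^\circ)$ holds.

For each atom (\ref{eq:atoms}) we write one equation, with its own new unknowns $y,y'$ over $\N$:
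\[
\begin{array}{ll}
T(x,z)=y & \text{for an atom } T\ge0 \text{ with } T(x^\circ,z^\circ)\ge0,\\[2pt]
T(x,z)=-1-y & \text{for an atom } T\ge0 \text{ with } T(x^\circ,z^\circ)<0,\\[2pt]
T(x,z)=a+K(y-y') & \text{for an atom } K\text{ dvd }T, \text{ where } a=T(x^\circ,z^\circ)\bmod K.
\end{array}
\]
The pair $(x^\circ,z^\circ)$ extends to a solution of this system over $\N$. Every solution over $\N$ gives each atom the truth value that it has at $(x^\circ,z^\circ)$, and hence satisfies $F(u[x],z)$.

There are at most $n2^n$ different steps, so $|V|\le n(n2^n)^n$. The system therefore has $r=O(n)$ equations and $c\le2^{O(n^2)}$ unknowns. Since $|u|_B<n^2$ and $|v|_B\le n$, its coefficients and constants are bounded by some $H=2^{O(n)}$. Thus $\log_2R=O(n^3)$ in Lemma~\ref{lem:linear}. For the solution given by that lemma, $u[x]$ and $z$ have the required form.

$\Leftarrow)$ This follows from Lemma~\ref{lem:runs}.
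\end{proof}

The decision procedure is now the following.
\begin{enumerate}
\item Guess an expression (\ref{eq:witness}) and values $z$ within the bounds of Theorem~\ref{thm:witness}, with numbers in binary. Let $\beta_1,\ldots,\beta_N$ list the labels that occur in the expression, so that $N\le n^2+np(n)$.
\item Check that the transitions of $u_0\cdots u_s$ lead from $q_0$ to $Q_f$, that those of each $v_i$ lead from its point of insertion back to the same state, and that every label satisfies its guard. Compute the cardinalities by (\ref{eq:counts}) and check $F$.
\item Accept if these checks succeed and the sentence $\bigwedge_{j=1}^N\exists d.\,\phi^{\beta_j}(d)$ is true.
\end{enumerate}
By Theorem~\ref{thm:witness}, some guess is accepted exactly when $\lang(M,F)\ne\emptyset$. The first two stages take polynomial time and do not consult $\mathcal{A}$.

The bounds in \cite{raya} are stated for a class $\cc\supseteq\np$ whose closure properties are left implicit. We say that $\cc$ is \emph{closed under non-deterministic polynomial-time reductions} if $X\in\cc$ whenever there are a language $Y\in\cc$ and a non-deterministic polynomial-time machine that has some output in $Y$ exactly on the inputs from $X$. The classes NP, PSPACE, EXPTIME and NEXPTIME have this property.

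\begin{corollary}\label{cor:complexity}
The following hold for symbolic finite automata over $\mathcal{A}$, with or without cardinalities.
\begin{itemize}
\item[(i)] If $\sat\in\np$, and in particular if $\thd\in\p$, then satisfiability is in $\np$.
\item[(ii)] If $\thd\in\cc$ and $\cc$ is closed under non-deterministic polynomial-time reductions, then satisfiability is in $\cc$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), guess and verify a certificate for each conjunct in stage~3. For (ii), stages~1 and~2 form a non-deterministic reduction whose output is the sentence of stage~3.
\end{proof}

This completes the proof of the upper bounds. We add two comments on their scope.

First, suppose that some predicate $\theta$ of $\mathcal{A}$ is neither empty nor universal. Then closure under ordinary polynomial-time many-one reductions suffices in (ii). Indeed, pad the list of labels with realisable bit-strings to the fixed length $N=n^2+np(n)$. The Cook-Levin construction \cite{cook} gives in polynomial time a propositional formula, in the bits of the list and auxiliary variables, which is satisfiable for a given list exactly when some guess with labels from that list passes stage~2. Replace the $i$-th bit of $\beta_j$ by $\phi_i(d_j)$, and each auxiliary variable by $\theta(e)$ for its own new variable $e$. The existential closure of the result is true exactly when $\lang(M,F)\ne\emptyset$.

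Second, (i) is tight for automata with cardinalities. Let $M$ accept the empty word, and obtain $F$ from a propositional formula by replacing its variables with atoms $1\le z_i$. This reduces propositional satisfiability to the problem. With or without cardinalities, $\sat$ reduces to the problem by means of an automaton with one transition.

\section{Feferman-Vaught Decomposition for SFAs}
\label{section:feferman}

The procedure above does not use the decomposition formulae of \cite{raya}, but they follow quickly. Put $p_\beta=\bigcap_{i=1}^k S_i^{\beta(i)}$, where $S^1=S$ and $S^0=\U\setminus S$, and put $p_L=\bigcup_{\beta\models L}p_\beta$. Let $L_1,\ldots,L_m$ be the distinct guards of $M$. Let $\rho(\ell_1,\ldots,\ell_m)$ be any formula saying that some sequence of transitions from $q_0$ to $Q_f$ uses each $L_j$ exactly $\ell_j$ times, whether or not the guards are satisfiable. The choice made in \cite{raya} is the formula of \cite{ssmh}; we use only its meaning. For $0\le s\le m$ and an injection $\sigma:[s]\to[m]$, let $\Theta_\sigma$ be the formula
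\begin{align*}
&\rho(\ell_1,\ldots,\ell_m)\ \land\bigwedge_{j\notin\sigma([s])}\ell_j=0\ \land\ \bigwedge_{i=1}^s\bigl(P_i\subseteq p_{L_{\sigma(i)}}\land|P_i|=\ell_{\sigma(i)}\bigr)\\
&\qquad\land\ \U=\bigcup_{j=1}^m p_{L_j}=P_1\mathbin{\dot\cup}\cdots\mathbin{\dot\cup}P_s ,
\end{align*}
where $\dot\cup$ also asserts that the sets are pairwise disjoint.

\begin{theorem}\label{thm:fv}
Let $p$ be the polynomial of Theorem~\ref{thm:witness}.
\begin{itemize}
\item[(a)] $\lang(M)\ne\emptyset$ if and only if there are $s$, $\sigma$ and realisable $\beta_1,\ldots,\beta_s$ such that $\Theta_\sigma\land\bigwedge_{i=1}^s p_{\beta_i}\cap P_i\ne\emptyset$ is satisfiable.
\item[(b)] $\lang(M,F)\ne\emptyset$ if and only if there are $s$, $\sigma$, $N\le n^2+np(n)$ and realisable $\beta_1,\ldots,\beta_N$ such that $\Theta_\sigma\land F\land\bigcup_{j=1}^N p_{\beta_j}=\U$ is satisfiable.
\end{itemize}
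\end{theorem}

In both parts, realisability is a question about letters only, and the remaining formula speaks only about sets of positions. The statement corrects the formulae displayed in the July 2023 version of \cite{raya} in three respects.
\begin{itemize}
\item We require $\ell_j=0$ outside the image of $\sigma$. Without this, take a chain of two transitions guarded by a satisfiable $\phi_1$ and an unsatisfiable $\phi_2$. Its language is empty, yet the formula in (a) would hold with $s=\sigma(1)=\ell_1=\ell_2=1$, $\beta_1=(1,0)$, $\U=S_1=P_1=\{1\}$ and $S_2=\emptyset$.
\item In (b), we keep the conjunct $F$ and bound $N$ in terms of the whole instance. A bound in terms of $F$ alone is impossible, since a chain of $m$ satisfiable, pairwise disjoint guards needs $m$ labels even when $F$ is trivial.
\item We allow $s=0$ for the empty word, and state explicitly that the $P_i$ cover $\U$.
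\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:fv}]
$\Rightarrow)$ Take any run in (a), and the run (\ref{eq:witness}) with its values $z$ in (b). It interprets $\U$ and the $S_i$. Let $\ell_j$ count its uses of $L_j$, let $\sigma$ enumerate the $j$ with $\ell_j>0$, and let $P_i$ be the set of positions with guard $L_{\sigma(i)}$. Each position has exactly one guard and its label satisfies that guard, so $\Theta_\sigma$ holds. In (a), let $\beta_i$ be the label of any position in $P_i$. In (b), let $\beta_1,\ldots,\beta_N$ be the distinct labels of the run.

$\Leftarrow)$ By $\Theta_\sigma$, some sequence $\pi$ of transitions from $q_0$ to $Q_f$ uses each $L_{\sigma(i)}$ exactly $|P_i|$ times and uses no other guard. In (a), $p_{\beta_i}$ meets $p_{L_{\sigma(i)}}$, so $\beta_i\models L_{\sigma(i)}$. Labelling every use of $L_{\sigma(i)}$ with $\beta_i$ turns $\pi$ into a run. In (b), choose a bijection from the positions of $\pi$ to $\U$ that maps the uses of $L_{\sigma(i)}$ onto $P_i$. Label each position with the $\beta_j$ for which $p_{\beta_j}$ contains its image. This label is realisable, and it satisfies the guard because $P_i\subseteq p_{L_{\sigma(i)}}$. We obtain a run, and it satisfies $F$ because the bijection preserves $S_1,\ldots,S_k$. In both cases Lemma~\ref{lem:runs} finishes the proof.
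\end{proof}

\section{Conclusion}
\label{section:conclusion}

Every satisfiable symbolic finite automaton with cardinalities has a witness made of one short run and polynomially many loops, with exponents of polynomial bit length. The proof has two ingredients: a long run contains a loop that can be deleted without losing a state, and a matrix is injective on the non-negative integer vectors below a lexicographically least solution. Checking the witness takes polynomial time, apart from asking whether its labels are realisable. Raya's complexity bounds, for classes closed under the reductions described above, and the corrected form of his decomposition both follow.

\end{document}
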